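# A midpoint rule for Stackelberg–Nash control of the Stefan problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the one-phase Stefan problem for the heat equation in one space dimension. A leader acts in an interval, and finitely many Nash followers act in finite unions of intervals, taking into account their effect on the free boundary. When the followers compete only for its final position, the leader can bring the system to rest at a position $L$ only if their net action vanishes beyond the midpoint between the leader's interval and $L$. This holds in any time, for data and controls of any size. The condition is also sufficient if the initial temperature is small and the followers' controls are expensive enough. When the followers also track temperature profiles, we determine when the usual decay assumption on their targets can be dropped. For large penalization parameters, local controllability to rest, with linearly bounded controls and for all small $L^2$ targets, holds if and only if each follower acts only at points at least as close to the leader as to what that follower observes. The proofs combine a sideways solution of the heat equation, a weighted fixed-point argument and the Phragmén–Lindelöf principle.

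## 1. Introduction

When a material melts or freezes, one often cares most about the place where the front stops. In the one-phase Stefan model, the temperature $y$ is defined in $Q_\ell=\{(x,t):0<x<\ell(t),\ 0<t<T\}$ and satisfies

$$
\begin{cases}
y_t-y_{xx}=F:=f\mathbf 1_{\mathcal O}+\sum_{i=1}^N v_i\mathbf 1_{\mathcal O_i}&\text{in }Q_\ell,\\
y(0,t)=y(\ell(t),t)=0&\text{in }(0,T),\\
y(\cdot,0)=y_0&\text{in }(0,\ell_0).
\end{cases}\tag{1.1}
$$

The interface obeys the Stefan condition

$$
\beta\ell'(t)=-y_x(\ell(t),t),\qquad \ell(0)=\ell_0.\tag{1.2}
$$

Here $T,\beta>0$, $\ell_0>\ell^*>0$ and $y_0\in H_0^1(0,\ell_0)$. The controls $f,v_1,\dots,v_N$ are square integrable. The set $\mathcal O=(a,b)$ is an interval, and each $\mathcal O_i$ is a nonempty finite union of open intervals. All these sets have their closures in $(0,\ell^*)$. We extend functions by zero and write $\|\cdot\|$ for the norm of $L^2(Q^*)$, where $Q^*=(0,\ell^*)\times(0,T)$.

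A *solution* is a pair $(y,\ell)$ satisfying (1.1)–(1.2) such that $\ell\in W^{1,4}(0,T)$, $\ell>\ell^*$ on $[0,T]$, and $(\xi,t)\mapsto y(\xi\ell(t),t)$ belongs to $L^2(0,T;H^2(0,1))\cap H^1(0,T;L^2(0,1))$. No sign is imposed on $y$. There is at most one solution, by Lemma 2.1.

Without followers, local null controllability was proved in [11]. The final position of the interface is also controlled in [15] for the viscous Burgers equation and in [3] for two phases. Local exact controllability to trajectories was obtained in [4].

De Carvalho, Silva, de Sousa-Neto and Vieira [6] introduced a Stackelberg–Nash problem for (1.1)–(1.2), with two followers and a bounded potential. Their followers track temperature profiles and treat the interface as given. The targets must be small after multiplication by a weight that blows up exponentially at $t=T$. Thus, near the final time, the followers are assumed to want what the leader wants.

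The Stefan problem, however, has a continuum of rest states $(y,\ell)=(0,L)$, and the players may disagree about which one is best. We ask: *at which positions can the leader stop the interface, if each follower wants it somewhere else?* We also ask when the temperature targets may disagree with the leader up to the final time. The roles are as follows.

- **The leader $f$** seeks $y(\cdot,T)=0$ and $\ell(T)=L$.
- **The follower $v_i$** wants $\ell(T)$ close to a number $\ell_i$, and $y$ close to a function $y_{i,d}\in L^2(\mathcal O_{i,d}\times(0,T))$.

Each $\mathcal O_{i,d}$ is a finite, possibly empty, union of open intervals with closure in $(0,\ell^*)$. Given $\kappa_i\ge0$ and $\mu_i>0$, set

$$
J_i(f;v)=\frac12\iint_{\mathcal O_{i,d}\times(0,T)}|y-y_{i,d}|^2\,dx\,dt+\frac{\kappa_i}2|\ell(T)-\ell_i|^2+\frac{\mu_i}2\|v_i\|^2,
$$

with $J_i=+\infty$ if there is no solution. Both $y$ and $\ell$ vary with $v=(v_1,\dots,v_N)$.

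**Definition 1.1.** We call $v$ a *Nash equilibrium* associated with $f$ if, for every $i$, the value $J_i(f;v)$ is finite and cannot be lowered by changing $v_i$ alone. We say that $f$ *brings the system to rest at $L$* if it has a Nash equilibrium whose solution satisfies $y(\cdot,T)=0$ and $\ell(T)=L$.

The net pull of the followers on an interface located at $L$ is the step function

$$
m_L=\sum_{i=1}^N\frac{\kappa_i(\ell_i-L)}{\mu_i}\mathbf 1_{\mathcal O_i}.
$$

The first question is governed by the *midpoint condition*

$$
m_L=0\quad\text{a.e. in }\Big(\frac{b+L}{2},\,L\Big).\tag{M}
$$

We write $\nu_i=\mu_i^{-1}+\mu_i^{-1/2}$.

**Theorem 1.1.** *Assume that $\mathcal O_{i,d}=\emptyset$ and $\kappa_i=1$ for all $i$. Let $T>0$ and $\ell_0,L>\ell^*$.*

1. *Let $y_0$, $\ell_i$ and $\mu_i>0$ be arbitrary. If some $f$ brings the system to rest at $L$, then (M) holds.*
2. *There are $\varepsilon_0,\delta>0$, independent of $y_0,\ell_i,\mu_i$, with the following property. If (M) holds and*
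$$\|y_0\|_{H^1}+\sum_i\nu_i|\ell_i-L|\le\varepsilon_0,$$
*then some $f$ brings the system to rest at $L$. The corresponding Nash equilibrium is the only one with $\sum_i\|v_i\|\le\delta$.*

The position $L$ need not be close to $\ell_0$.

Suppose, for instance, that $x_*=\sup\mathcal O_1$ exceeds $\sup\mathcal O_i$ for all $i\ge2$. Then the system cannot be brought to rest at any $L<2x_*-b$ other than $\ell_1$. The first follower has this veto however large $\mu_1$ and $T$ are. Every $L>\ell^*$ with $L\ge2x_*-b$ is attainable if $y_0$ is small and the $\mu_i$ are large.

For general costs, let $A_i$ be the set that follower $i$ observes:

$$
A_i=\mathcal O_{i,d}\ \text{ if }\kappa_i=0,\qquad A_i=\mathcal O_{i,d}\cup\{L\}\ \text{ if }\kappa_i>0.
$$

With the convention $\operatorname{dist}(x,\emptyset)=+\infty$, consider the condition

$$
\operatorname{dist}(x,\mathcal O)\le\operatorname{dist}(x,A_i)\qquad\text{for all }x\in\mathcal O_i,\quad i=1,\dots,N.\tag{V}
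$$

We measure the data, with no weight in time, by

$$
\mathcal E=\|y_0\|_{H^1}+|\ell_0-L|+\sum_i\nu_i\big(\|y_{i,d}\|+\kappa_i|\ell_i-L|\big).
$$

**Theorem 1.2.** *Let $T>0$ and $L>\ell^*$. Consider the property*

> **(P)** *For all data with $\mathcal E\le\varepsilon_0$, some $f$ brings the system to rest at $L$, with $\|f\|+\sum_i\|v_i\|\le C\mathcal E$.*

1. *If (V) holds, there are $\mu_0,\varepsilon_0,C,\delta>0$ such that (P) holds whenever all $\mu_i\ge\mu_0$. The corresponding Nash equilibrium is the only one with $\sum_i\|v_i\|\le\delta$.*
2. *If (V) fails, then (P) fails for every choice of $\mu_i,\varepsilon_0,C>0$.*

For a follower with $\kappa_i=0$, the inequality in (V) holds if $\mathcal O_{i,d}\subset\mathcal O$, or if $\mathcal O$ separates $\mathcal O_i$ from $\mathcal O_{i,d}$. It fails if $\mathcal O_i\cap\mathcal O_{i,d}\not\subset\overline{\mathcal O}$. For $\mathcal O=(1,2)$ and $\mathcal O_i=(3,4)$, it holds with $\mathcal O_{i,d}=(6,7)$ and fails with $\mathcal O_{i,d}=(5.9,7)$.

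Hierarchical control of partial differential equations goes back to Lions [19], and Nash followers were introduced by Díaz and Lions [9] for approximate controllability. Exact results were proved by Araruna, Fernández-Cara and Santos [1] and improved in [2]. Recent extensions include [14, 20]. The exact results for parabolic equations that we know impose a singular weight on the targets. Those of [1, 2, 6] also require $\mathcal O\cap\mathcal O_{i,d}\ne\emptyset$.

To our knowledge, Theorem 1.2 is the first characterization of the configurations in which no weight is needed, and the obstruction in Theorem 1.1 is new. Our results do not contain the theorem of [6]: we have no potential, and (V) neither implies nor follows from the geometric conditions used there.

The proofs have four steps.

#### Step 1. The response of the followers

The gradient of the tracking part of $J_i$ is given by the solution $\phi^i$ of

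$$
\begin{cases}
-\phi_t-\phi_{xx}=g&\text{in }Q_\ell,\\
\phi(0,t)=0,\quad\phi(\ell(t),t)=q(t),\quad q'(t)=\ell'(t)\phi_x(\ell(t),t)&\text{in }(0,T),\\
\phi(\cdot,T)=0,\quad q(T)=\lambda/\beta,
\end{cases}\tag{1.3}
$$

with $g=g_i:=(y-y_{i,d})\mathbf 1_{\mathcal O_{i,d}}$ and $\lambda=\lambda_i:=\kappa_i(\ell(T)-\ell_i)$. At equilibrium, $v_i=-\mu_i^{-1}\phi^i\mathbf 1_{\mathcal O_i}$. The function $q$ accounts for the followers' effect on the interface. It is absent from [6].

#### Step 2. Screening the followers

If the interface is at rest, $\phi^i$ solves a heat equation in a fixed interval. Diffusion from $A_i$ to $\mathcal O_i$ damps high time frequencies. Solving the heat equation sideways from $\mathcal O_i$ to $\mathcal O$ amplifies them at the same rate per unit length. Under (V), the damping compensates for the amplification, so the leader can hide the followers completely from the interface.

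Sideways solution is the idea behind the flatness method [18] and tracking controllability [5]. Its sharp treatment by Laplace transforms and Hardy spaces appears in Davron and Lissy [8].

#### Step 3. The nonlinear system

The initial data and the errors caused by the motion of the interface are handled with the weighted null controls of Fursikov and Imanuvilov [13]. Their weight is strongest at the boundary, so the interface comes to rest fast enough for these errors to be admissible sources.

#### Step 4. The obstruction

We test the equation against complex exponentials, as in the global relation of Fokas [12]. If (M) fails, a transform of $\ell'$ has asymptotics that contradict the Phragmén–Lindelöf principle.

Section 2 treats the optimality system. Sections 3 and 4 contain the linear results. Section 5 proves the sufficiency statements and Section 6 the necessity statements. Section 7 contains comments, and two appendices supply technical proofs.

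## 2. The optimality system

Fix $L>\ell^*$ and write

$$
\tau=T-t,\qquad h=\ell-L,\qquad d(x)=\operatorname{dist}(x,\mathcal O),\qquad D=L-b.
$$

In Sections 2–5, constants do not depend on the $\mu_i$ or on the targets.

For $0\le t<T$, let $X_t=L^2(t,T;H^2(0,L))\cap H^1(t,T;L^2(0,L))$. We include the $L^\infty(t,T;H^1(0,L))$ norm in the norm of $X_t$. We also set

$$
|h|_t=\|h\|_{L^\infty(t,T)}+\|h'\|_{L^4(t,T)},\qquad [h]_t=\|\tau^{-1}h'\|_{L^4(t,T)}.
$$

If $h(T)=0$, then $|h|_t+\|\tau^{-1}h\|_{L^\infty(t,T)}\le C[h]_t$.

Choose a nondecreasing $\chi\in C^\infty([0,L])$, equal to $0$ near $[0,\ell^*]$ and to $1$ near $L$, such that $j=1+h\chi'>0$. This is possible because $\min\ell>\ell^*$, and any such cutoff works when $h$ is small. Put

$$
x=\zeta+h(t)\chi(\zeta),\qquad z(\zeta,t)=y(x,t).
$$

This change of variables is the identity in $Q^*$. It transforms $y_t\mp y_{xx}$ into $z_t\mp z_{\zeta\zeta}-\mathcal N_\pm(h)z$, where

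$$
\mathcal N_\pm(h)z=\frac{h'\chi}{j}z_\zeta\pm\Big(\frac1j\Big(\frac{z_\zeta}{j}\Big)_\zeta-z_{\zeta\zeta}\Big).
$$

Thus (1.1)–(1.2) becomes

$$
z_t-z_{\zeta\zeta}=F+\mathcal N_+(h)z,\qquad z(0,t)=z(L,t)=0,\qquad\beta h'=-z_\zeta(L,t),\tag{2.1}
$$

with initial data $(z_0,h_0)$.

We have $\mathcal N_\pm(0)=0$. If $|h|_t$ and $|\tilde h|_t$ are small, then, uniformly in $t$,

$$
\begin{aligned}
\|(\mathcal N_\pm(h)-\mathcal N_\pm(\tilde h))z\|_{L^2((0,L)\times(t,T))}&\le C|h-\tilde h|_t\|z\|_{X_t},\\
\|z_\zeta(L,\cdot)\|_{L^4(t,T)}&\le C\|z\|_{X_t}.
\end{aligned}\tag{2.2}
$$

The first bound uses $z_\zeta\in L^\infty(t,T;L^2)$. The second follows from $\|z_\zeta\|_{L^\infty}^2\le C\|z\|_{H^1}\|z\|_{H^2}$.

**Lemma 2.1.** *Let $(y,\ell)$ be a solution with $F\in L^2(Q^*)$.*

1. *It is the only solution with these data.*
2. *All nearby data $(z_0,h_0,F)\in H^1_0(0,L)\times\mathbb R\times L^2(Q^*)$ have a solution, and $(z,h)\in X_0\times W^{1,4}(0,T)$ depends smoothly on them.*
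3. *The function $\ell$ is smooth on $(0,T]$, and $y$ is smooth on $\{\ell^*<x\le\ell(t),\ 0<t\le T\}$. If $y(\cdot,T)=0$, then $\ell'(t)=O(\tau^n)$ as $t\to T$, for every $n$.*

The proof is in Appendix A.

Let $\Phi(g,\lambda)$ be the solution of (1.3) for $\ell\equiv L$, in which case $q\equiv\lambda/\beta$. Then

$$
\Phi(g,\lambda)=\Phi(g,0)+\frac\lambda\beta\vartheta,\qquad\vartheta:=\Phi(0,\beta).
$$

The function $\vartheta$ is positive in $(0,L)\times(0,T)$. The energy estimate and the sine series of $\vartheta-x/L$ give

$$
\|\Phi(g,0)\|_{X_0}\le C\|g\|,\qquad\|\vartheta(\cdot,t)\|_{H^2}\le C\tau^{-3/4}.\tag{2.3}
$$

**Lemma 2.2.** *There are $\delta_0,C>0$ such that the following holds for $t_0\in[0,T)$, $g\in L^2(Q^*)$, $\lambda\in\mathbb R$, and all $h$ with $h(T)=0$ and $[h]_{t_0}\le\delta_0$.*

1. *System (1.3) has a solution on $(t_0,T)$ with $q\in H^1(t_0,T)$, $\phi_x(\ell(\cdot),\cdot)\in L^1(t_0,T)$ and $\|\phi(\cdot,t)\|_{L^2}\to0$ as $t\to T$. In the variable $\zeta$ it equals $\Phi(g,\lambda)+\mathcal R(h)(g,\lambda)$, where $\mathcal R(h)$ is linear and $\mathcal R(0)=0$. For any two such functions $h,\tilde h$,*
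$$
\|(\mathcal R(h)-\mathcal R(\tilde h))(g,\lambda)\|_{X_t}\le C[h-\tilde h]_t\,(\|g\|+|\lambda|),\qquad t_0\le t<T.\tag{2.4}
$$
2. *Suppose that $\ell=L+h$ is the interface of a solution. Let $(\dot z,\dot h)$ be the derivative of that solution in a direction $\dot F\in L^2(Q^*)$ supported in $\{t\ge t_0\}$. Then*
$$
\iint_{Q^*}g\dot z\,dx\,dt+\lambda\dot h(T)=\int_{t_0}^T\!\!\int_0^{\ell^*}\phi\dot F\,dx\,dt.\tag{2.5}
$$

The proof is in Appendix B.

For fixed initial data, define

$$
\mathcal T_i(F)=\big((y-y_{i,d})\mathbf 1_{\mathcal O_{i,d}},\ \sqrt{\kappa_i}\,(\ell(T)-\ell_i)\big)\in L^2(Q^*)\times\mathbb R.
$$

Then $J_i=\frac12\|\mathcal T_i(F)\|^2+\frac{\mu_i}2\|v_i\|^2$. By Lemma 2.1, every Nash equilibrium satisfies

$$
\mu_iv_i=-\mathbf 1_{\mathcal O_i}\,\mathcal T_i'(F)^*\mathcal T_i(F),\qquad i=1,\dots,N.\tag{2.6}
$$

On any time interval where Lemma 2.2 applies, this reads $\mu_iv_i=-\phi^i\mathbf 1_{\mathcal O_i}$.

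We denote by $p(F)\in L^2(Q^*)$ the gradient of $F\mapsto\ell(T)$. The functionals $J_i$ need not be convex, so we need a converse to (2.6).

**Lemma 2.3.** *Fix a reference solution with data $(\bar z_0,\bar h_0,\bar f\mathbf 1_{\mathcal O})$ that equals $(0,L)$ for $t$ near $T$. There are $\delta,\mu_0>0$ with the following property. Suppose that $(z_0,h_0,f)$ is within $\delta$ of the reference data, that $v$ satisfies (2.6), and that*

$$
\sum_i\big(\|v_i\|+\nu_i\|\mathcal T_i(F)\|\big)\le\delta.
$$

*Then $v$ is a Nash equilibrium. It is the only one with $\sum_i\|v_i\|\le\delta$ in either of these cases:*

- *(a) all $\mu_i\ge\mu_0$;*
- *(b) $\mathcal O_{i,d}=\emptyset$ and $\kappa_i=1$ for all $i$.*

*Proof.* Near the reference data, $\mathcal T_i'$ and $\mathcal T_i''$ are bounded independently of the targets.

Suppose that replacing $v_i$ by $v_i+e$ does not increase $J_i$. Then

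$$
\|v_i+e\|\le\|v_i\|+\mu_i^{-1/2}\|\mathcal T_i(F)\|\le\delta,
$$

so these bounds hold on the segment from $F$ to $F+e$. Put $Z=\mathcal T_i(F+e)-\mathcal T_i(F)$. By (2.6), the change in $J_i$ is

$$
\langle\mathcal T_i(F),Z-\mathcal T_i'(F)e\rangle+\tfrac12\|Z\|^2+\tfrac{\mu_i}2\|e\|^2\ge\mu_i\big(\tfrac12-C\delta\big)\|e\|^2.
$$

Hence $e=0$ if $\delta$ is small, and $v$ is a Nash equilibrium.

Let $\tilde v$ be another equilibrium in the stated ball, with total source $\tilde F$. Put $e_i=\tilde v_i-v_i$ and $\eta=\sum_i\|e_i\|$. Subtracting the identities (2.6) gives

$$
e_i=-\mu_i^{-1}\mathbf 1_{\mathcal O_i}\mathcal T_i'(\tilde F)^*\big(\mathcal T_i(\tilde F)-\mathcal T_i(F)\big)+r_i,\qquad\|r_i\|\le C\delta\eta.
$$

In case (a), we get $\eta\le C(\mu_0^{-1}+\delta)\eta$, so $\eta=0$.

In case (b), put $\Delta=\tilde\ell(T)-\ell(T)$. Then

$$
e_i=-\mu_i^{-1}\Delta\,p(\tilde F)\mathbf 1_{\mathcal O_i}+r_i,\qquad\Delta=\sum_i\langle p^\flat,e_i\rangle,
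$$

where $p^\flat$ is the average of $p$ on the segment from $F$ to $\tilde F$. Both $p^\flat$ and $p(\tilde F)$ are within $C\delta$ of the gradient at the reference data. By (2.5), that gradient equals $\vartheta/\beta>0$ for $t$ near $T$. Therefore $\langle p^\flat,p(\tilde F)\mathbf 1_{\mathcal O_i}\rangle\ge c>0$ for small $\delta$, and

$$
\Big(1+c\sum_i\mu_i^{-1}\Big)|\Delta|\le C\delta\eta.
$$

It follows that $\eta\le C\delta\eta$, so again $\eta=0$. ∎

## 3. Screening the followers

The next lemma is where the distance conditions enter the construction of controls.

**Lemma 3.1.** *Let $m\in L^\infty(0,L)$ have compact support in $(0,\ell^*)$. Consider either of the following sources:*

1. *$F=m\,\Phi(g,0)$, where $A\subset(0,\ell^*)$ is open, $g\in L^2(A\times(0,T))$, and $d(x)\le\operatorname{dist}(x,A)$ a.e. on $\{m\ne0\}$;*
2. *$F=m\vartheta$, where $d(x)\le L-x$ a.e. on $\{m\ne0\}$.*

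*Then there are $Y\in X_0$ and $f\in L^2(\mathcal O\times(0,T))$ such that*

$$
Y_t-Y_{xx}=F+f\mathbf 1_{\mathcal O},\qquad Y(0,t)=0,\qquad Y=0\ \text{ for }x\ge\ell^*,\qquad Y(\cdot,T)=0.
$$

*In case 1, $(Y,f)$ is linear in $g$ and $\|Y\|_{X_0}+\|f\|\le C\|m\|_\infty\|g\|$. In case 2, $\|Y\|_{X_0}+\|f\|\le C\|m\|_\infty$.*

The initial value of $Y$ is not prescribed. Note that $d(x)\le L-x$ is equivalent to $x\le(b+L)/2$.

*Proof.* Extend $g$ by zero to $t<0$, and define $\Phi$ and $\vartheta$ for all $t<T$. For $\operatorname{Re}s>0$ and $\operatorname{Re}s^2>1$, write

$$
\hat u(x,s)=\int_0^\infty u(x,T-\tau)e^{-s^2\tau}\,d\tau.
$$

In this region, $\sigma:=\operatorname{Re}s$ satisfies $\sigma\ge1$ and $|\operatorname{Im}s|\le\sigma$. We have

$$
\widehat{\Phi(g,0)}(x,s)=\int_0^LG_s(x,\xi)\hat g(\xi,s)\,d\xi,\qquad\hat\vartheta(x,s)=\frac{\sinh sx}{s^2\sinh sL},\tag{3.1}
$$

where

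$$
G_s(x,\xi)=\frac{\sinh(s\min\{x,\xi\})\,\sinh(s(L-\max\{x,\xi\}))}{s\sinh sL}.\tag{3.2}
$$

In particular, $|G_s(x,\xi)|\le C|s|^{-1}e^{-\sigma|x-\xi|}$ and $|\hat\vartheta(x,s)|\le C|s|^{-2}e^{-\sigma(L-x)}$. The distance assumptions give

$$
|\hat F(x,s)|\le C\,\Gamma(s)\,e^{-\sigma d(x)},\tag{3.3}
$$

where $\Gamma(s)=\|m\|_\infty|s|^{-1}\|\hat g(\cdot,s)\|_{L^2}$ in case 1 and $\Gamma(s)=\|m\|_\infty|s|^{-2}$ in case 2.

On $\Omega=(0,a)\cup(b,L)$, define

$$
\hat Y(x,s)=
\begin{cases}
-\displaystyle\int_0^x\frac{\sin s(x-\xi)}{s}\hat F(\xi,s)\,d\xi,&0<x<a,\\[3mm]
-\displaystyle\int_x^L\frac{\sin s(\xi-x)}{s}\hat F(\xi,s)\,d\xi,&b<x<L.
\end{cases}
$$

Then $-s^2\hat Y-\hat Y_{xx}=\hat F$ in $\Omega$. Moreover, $\hat Y$ vanishes near $x=0$ and for $x\ge\ell^*$.

In both integrals $|x-\xi|=d(\xi)-d(x)$, so the sine is bounded by $e^{\sigma(d(\xi)-d(x))}$. By (3.3),

$$
|\hat Y(x,s)|\le C|s|^{-1}\Gamma(s)e^{-\sigma d(x)}.
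$$

Since $\|e^{-\sigma d}\|_{L^2(\Omega)}\le C|s|^{-1/2}$, the differential equation yields

$$
|s|^2\|\hat Y\|_{L^2(\Omega)}+\|\hat Y\|_{H^2(\Omega)}\le C|s|^{1/2}\Gamma(s).\tag{3.4}
$$

Extend $\hat Y$ to $(0,L)$ by a fixed real extension operator that is bounded on both $L^2$ and $H^2$. Then (3.4) holds on $(0,L)$.

The right side of (3.4) is at most $C\|m\|_\infty\|\hat g(\cdot,s)\|_{L^2}$ in case 1, and $C\|m\|_\infty|s^2|^{-3/4}$ in case 2. In the variable $s^2$, both are square integrable on vertical lines, uniformly in $\operatorname{Re}s^2>1$. Thus $\hat Y$ and $s^2\hat Y$ belong to the Hardy spaces of that half-plane, with values in $H^2(0,L)$ and $L^2(0,L)$ respectively.

By the Paley–Wiener theorem, $\hat Y$ is the transform of a function whose restriction to $0<t<T$ lies in $X_0$, vanishes at $t=T$, and satisfies the stated bound. It is real because $\hat Y(x,\bar s)=\overline{\hat Y(x,s)}$. Finally, $f=Y_t-Y_{xx}-F$ vanishes in $\Omega\times(0,T)$. ∎

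## 4. Null controllability for the linearized system

We use the following form of the weighted null controllability theorem of Fursikov and Imanuvilov [13, Chapter I].

*There is a continuous $\alpha>0$ on $[0,L]$, with $\alpha(x)<\alpha(L)$ for $0<x<L$, for which the following holds. If $w_0\in L^2(0,L)$ and $e^{\alpha/\tau}G\in L^2((0,L)\times(0,T))$, there is a pair $(w,f)$, linear in $(w_0,G)$, such that*

$$
w_t-w_{xx}=G+f\mathbf 1_{\mathcal O},\qquad w(0,t)=w(L,t)=0,\qquad w(\cdot,0)=w_0,\tag{4.1}
$$

$$
\|e^{\alpha/\tau}w\|_{L^2}+\|\tau^{3/2}e^{\alpha/\tau}f\|_{L^2}\le C\big(\|w_0\|_{L^2}+\|e^{\alpha/\tau}G\|_{L^2}\big).\tag{4.2}
$$

Let $K=\bigcup_i\overline{\mathcal O_i}$. Fix $k_0\in(0,\min\alpha)$, and then $k_1$ such that

$$
\max_K\alpha<k_1<\alpha(L)<k_0+k_1.\tag{4.3}
$$

Define

$$
\begin{aligned}
\|G\|_{(k)}&=\sup_{0\le t<T}e^{k/(T-t)}\|G\|_{L^2((0,L)\times(t,T))},\\
\|(w,h)\|_*&=\sup_{0\le t<T}\big(e^{k_0/(T-t)}\|w\|_{X_t}+e^{k_1/(T-t)}[h]_t\big).
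\end{aligned}
$$

Fix also a smooth function $\chi_1$, equal to $0$ for $x\le a$ and to $1$ for $x\ge b$.

**Lemma 4.1.** *Let $w_0\in H_0^1(0,L)$ and $h_0\in\mathbb R$. Let $G=G_1+G_2$, with $G_1$ supported in $K\times[0,T]$, and suppose that*

$$
S:=\|w_0\|_{H^1}+|h_0|+\|G_1\|_{(k_1)}+\|G_2\|_{(k_0+k_1)}<\infty.
$$

*There is a triple $(w,h,f)$, linear in the data, that satisfies (4.1) and*

$$
\beta h'=-w_x(L,\cdot),\qquad h(0)=h_0,\qquad h(T)=0,\qquad\|(w,h)\|_*+\|f\|\le CS.
$$

*In particular, $w(\cdot,T)=0$.*

*Proof.* Splitting time into the sets $\{n\le1/\tau<n+1\}$ shows that $\|e^{k'/\tau}G\|_{L^2}\le C\|G\|_{(k)}$ for $0<k'<k$. By (4.3), $\|e^{\alpha/\tau}G\|_{L^2}\le CS$. Take $(w,f)$ from (4.1)–(4.2).

For $k>0$, the function $u=e^{k/\tau}w$ satisfies

$$
u_t-u_{xx}=e^{k/\tau}\big(G+f\mathbf 1_{\mathcal O}+k\tau^{-2}w\big).\tag{4.4}
$$

For $k=k_0$, the right side is bounded in $L^2$ by $CS$. The energy estimate for $u$ and equation (4.1) then give $\|w\|_{X_t}\le CSe^{-k_0/(T-t)}$.

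Next take $k\in(k_1,\alpha(L))$, and $x_1<L$ such that $\alpha>k$ on $[x_1,L]$. Both $u$ and the right side of (4.4) are bounded by $CS$ in $L^2((x_1,L)\times(0,T))$. Local regularity near $x=L$ and (2.2) give $\|u_x(L,\cdot)\|_{L^4}\le CS$. Therefore

$$
h(t)=\frac1\beta\int_t^Tw_x(L,t')\,dt'
$$

satisfies $[h]_t\le CSe^{-k_1/(T-t)}$.

It remains to adjust $h(0)$. Let $\varrho$ be a Gevrey function of order $3/2$, compactly supported in $(0,T)$ and of integral one. As in [18], put

$$
w^\sharp(x,t)=\chi_1(x)\sum_{n\ge0}\varrho^{(n)}(t)\frac{(x-L)^{2n+1}}{(2n+1)!}.
$$

This function is smooth and solves the heat equation outside $\overline{\mathcal O}$. It vanishes at $x=0,L$ and near $t=0,T$, and $w^\sharp_x(L,\cdot)=\varrho$. Adding $\beta(h_0-h(0))w^\sharp$ to $w$, and changing $h$ and $f$ accordingly, completes the proof. ∎

## 5. Bringing the Stefan system to rest

Both sufficiency statements rest on the next result.

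**Proposition 5.1.** *Assume that $d(x)\le\operatorname{dist}(x,\mathcal O_{i,d})$ on $\mathcal O_i$ for all $i$. There are $\mu_0\ge1$ and $\varepsilon_1,C>0$ with the following property. Suppose that (M) holds, that $\mathcal E\le\varepsilon_1$, and that $\mu_i\ge\mu_0$ whenever $\mathcal O_{i,d}\ne\emptyset$. Then there are controls $(f,v)$ satisfying (2.6), whose solution satisfies*

$$
y(\cdot,T)=0,\qquad\ell(T)=L,\qquad\|z\|_{X_0}+\|f\|+\sum_i\|v_i\|\le C\mathcal E.
$$

*For fixed targets, $(f,v)$ is a $C$-Lipschitz function of $(z_0,h_0)$.*

*Proof.* We look for $z$ in the form $w+Y$. Let $\mathcal Z$ be the Banach space of triples $U=(w,h,Y)$ such that

$$
w(0,t)=w(L,t)=Y(0,t)=0,\qquad h(T)=0,\qquad Y=0\ \text{ for }x\ge\ell^*,
$$

and $\|U\|_{\mathcal Z}=\|(w,h)\|_*+\|Y\|_{X_0}$ is finite. We work in the ball of a small radius $r\le\delta_0$. For $U$ in this ball, put

$$
g_i=(w+Y-y_{i,d})\mathbf 1_{\mathcal O_{i,d}},\qquad\lambda_i=\kappa_i(L-\ell_i),\qquad v_i=-\mu_i^{-1}\mathbf 1_{\mathcal O_i}\big(\Phi+\mathcal R(h)\big)(g_i,\lambda_i).
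$$

Then $\sum_iv_i=F_0+G_1$, where

$$
F_0=\frac1\beta m_L\vartheta-\sum_i\mu_i^{-1}\mathbf 1_{\mathcal O_i}\Phi(g_i,0),\qquad G_1=-\sum_i\mu_i^{-1}\mathbf 1_{\mathcal O_i}\mathcal R(h)(g_i,\lambda_i).
$$

Lemma 3.1 applies to each term of $F_0$. Let $(\tilde Y,f_1)$ be the sum of the resulting pairs. Next, let $(\tilde w,\tilde h,f_2)$ be given by Lemma 4.1, with initial data $(z_0-\tilde Y(\cdot,0),h_0)$ and sources $G_1$ and $G_2=\mathcal N_+(h)w$. Define

$$
\Lambda(U)=(\tilde w,\tilde h,\tilde Y).
$$

Let $U$ and $U^\circ$ belong to the ball. Since $g_i=0$ when $\mathcal O_{i,d}=\emptyset$, we have

$$
\mu_i^{-1}(\|g_i\|+|\lambda_i|)\le C(\mathcal E+r),\qquad\mu_i^{-1}\|g_i-g_i^\circ\|\le C\mu_0^{-1}\|U-U^\circ\|_{\mathcal Z}.
$$

Estimates (2.4) and (2.2) give

$$
\|G_1-G_1^\circ\|_{(k_1)}+\|G_2-G_2^\circ\|_{(k_0+k_1)}\le C(\mathcal E+r)\|U-U^\circ\|_{\mathcal Z}.
$$

Also, $G_1=G_2=0$ when $U=0$. Thus $\Lambda$ is well defined, and Lemmas 3.1 and 4.1 yield

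$$
\|\Lambda(0)\|_{\mathcal Z}\le C\mathcal E,\qquad\|\Lambda(U)-\Lambda(U^\circ)\|_{\mathcal Z}\le C(\mu_0^{-1}+\mathcal E+r)\|U-U^\circ\|_{\mathcal Z}.
$$

Choose $\mu_0$ large, $r$ small, and then $\varepsilon_1$ small. Then $\Lambda$ maps the ball into itself with Lipschitz constant at most $1/2$. Its fixed point has norm at most $C\mathcal E$. Since $(z_0,h_0)$ enters $\Lambda$ through a bounded linear term, the fixed point is Lipschitz in these data. So are $v$ and $f=f_1+f_2$.

At the fixed point, $\mathcal N_+(h)Y=0$ and $Y_\zeta(L,\cdot)=0$, because $Y$ vanishes for $\zeta\ge\ell^*$. Hence $(w+Y,h)$ solves (2.1) with $F=f\mathbf 1_{\mathcal O}+\sum_iv_i$. It starts at $(z_0,h_0)$ and ends at $(0,0)$. Finally, (2.6) follows from (2.5) with $t_0=0$. ∎

### 5.1. Proof of Theorem 1.2: item 1

Condition (V) implies the distance assumption of Proposition 5.1. It also implies (M), since $\mathcal O_i\subset(0,(b+L)/2]$ whenever $\kappa_i>0$.

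The controls given by the proposition satisfy $\sum_i(\|v_i\|+\nu_i\|\mathcal T_i(F)\|)\le C\mathcal E$. For small $\varepsilon_0$ and large $\mu_0$, the conclusion follows from Lemma 2.3(a), with the rest state $(0,L)$ as reference. ∎

### 5.2. Proof of Theorem 1.1: item 2

We first move the interface from $\ell_0$ to $L$ without followers. Let $\bar\ell$ be monotone and Gevrey of order $3/2$, equal to $\ell_0$ near $0$ and to $L$ on $[T/3,T]$. We use the series of Hill [16]; see [10] for series solutions in motion planning for Stefan problems. Put

$$
\bar y(x,t)=\beta\chi_1(x)\sum_{n\ge1}\frac1{(2n)!}\,\partial_t^n\big[(x-\bar\ell(t))^{2n}\big].
$$

For bounded $x$, the Gevrey algebra property gives $|\partial_t^k[(x-\bar\ell)^{2n}]|\le C^{n+k}(k!)^{3/2}$, and likewise for derivatives in $x$. Thus the series converges with all its derivatives.

Termwise differentiation shows that its sum solves the heat equation. At $x=\bar\ell(t)$ the sum vanishes, and its $x$-derivative is $-\bar\ell'(t)$. The sum is also zero wherever $\bar\ell$ is locally constant. Hence $(\bar y,\bar\ell)$ is a solution with a source $\bar f\mathbf 1_{\mathcal O}$. It starts at $(0,\ell_0)$ and equals $(0,L)$ for $t\ge T/3$. Choose $\chi$ adapted to $\bar\ell$.

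Let $V_i\in L^2(\mathcal O_i\times(0,T/2))$ satisfy $\sum_i\|V_i\|\le r$, with $r$ small. Solve the Stefan problem on $(0,T/2)$ with initial data $(y_0,\ell_0)$ and source $\bar f+\sum_iV_i$. By Lemma 2.1, the value of $(z,h)$ at $T/2$ is Lipschitz in $V$ and has size $O(\varepsilon_0+r)$.

Continue on $(T/2,T)$ with the controls of Proposition 5.1. No lower bound on the $\mu_i$ is needed, since all $\mathcal O_{i,d}$ are empty. The resulting total source $F(V)$ is Lipschitz in $V$ and satisfies $\|F(V)-\bar f\|\le C(\varepsilon_0+r)$. Its solution ends at $(0,L)$.

Near the reference data, $p$ is bounded and Lipschitz. Thus the map

$$
V\longmapsto\Big(\frac{\ell_i-L}{\mu_i}\,p(F(V))\big|_{\mathcal O_i\times(0,T/2)}\Big)_{i=1}^N
$$

has size and Lipschitz constant at most $C_1\varepsilon_0$. For small $\varepsilon_0$, it has a fixed point in the ball of radius $r=C_1\varepsilon_0$.

At that point, (2.6) holds on $(0,T/2)$ by construction. It holds on $(T/2,T)$ by Proposition 5.1, because variations supported there do not change the state at $T/2$. Lemma 2.3(b), with reference $(\bar y,\bar\ell)$, completes the proof. ∎

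## 6. Necessity of the geometric conditions

We use the following classical result of Phragmén and Lindelöf [23, §§5.61 and 5.64].

**Lemma 6.1.** *Let $B$ be entire, with $|B(s)|\le Ce^{C|s|}$ in a closed sector of opening less than $\pi$. If $B$ has finite limits at infinity along both sides of the sector, these limits are equal.*

We write $\mathrm i$ for the imaginary unit. All asymptotic formulas below are taken as $s\to\infty$ along a ray of direction $e^{\mathrm i\theta}$, with $0<\theta<\pi/4$. On such a ray, $\operatorname{Re}s^2\ge c|s|^2$ for large $s$. The function

$$
\psi_s(x,t)=e^{\mathrm is(L-x)-s^2\tau}
$$

solves $\psi_t+\psi_{xx}=0$, and it is $O(e^{-D\operatorname{Im}s})$ for $0\le x\le b$.

Let $m\neq0$ be a step function with compact support in $(0,L)$. Put $x_*=\max\operatorname{supp}m$ and $u=L-x_*$, and let $m_*\ne0$ be the value of $m$ just to the left of $x_*$. On the support of $m$, we have $\sinh sx/\sinh sL=e^{-s(L-x)}(1+O(e^{-c|s|}))$. Integration gives

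$$
\int_0^Lm(x)e^{\mathrm is(L-x)}\frac{\sinh sx}{\sinh sL}\,dx\sim\frac{m_*}{(1-\mathrm i)s}\,e^{-(1-\mathrm i)su}.\tag{6.1}
$$

If $x_*>(b+L)/2$, then $2u<D$. We can then choose $\theta<\pi/4$ such that

$$
u(\cos\theta+\sin\theta)<D\sin\theta.\tag{6.2}
$$

For this direction, $e^{-D\operatorname{Im}s}$ is exponentially smaller than the right side of (6.1).

### 6.1. Proof of Theorem 1.1: item 1

Suppose that $f$ brings the system to rest at $L$ and that (M) fails. By Lemma 2.1(3), we can choose $t_0\in(0,T)$ such that

$$
[h]_{t_0}\le\delta_0,\qquad|h(t)|\le\tau,\qquad|\ell'(t)|\le\tau^3\qquad(t_0\le t\le T).
$$

Let $\phi$ be the solution of (1.3) on $(t_0,T)$ with $(g,\lambda)=(0,1)$. By (2.5) and (2.6),

$$
F=f\mathbf 1_{\mathcal O}+m_L\phi\qquad\text{for }t_0<t<T.
$$

Take $m=m_L$ in (6.1), choose $\theta$ as in (6.2), and define the entire function

$$
E(s)=\beta\int_{t_0}^T\ell'(t)\,e^{-\mathrm ish(t)-s^2\tau}\,dt.
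$$

**Step 1. The ray $s=1+\rho e^{\mathrm i\theta}$, $\rho\to\infty$.** Equations (1.1)–(1.2) give

$$
\frac{d}{dt}\int_0^{\ell(t)}y\psi_s\,dx=\int_0^{\ell^*}F\psi_s\,dx-\beta\ell'(t)\psi_s(\ell(t),t)-y_x(0,t)\psi_s(0,t).
$$

Integrate over $(t_0,T)$ and use $y(\cdot,T)=0$. The contributions of $f$, of $x=0$ and of $t=t_0$ are $O(e^{-D\operatorname{Im}s})$. Therefore

$$
E(s)=\int_0^{\ell^*}m_L(x)e^{\mathrm is(L-x)}\hat\phi(x,s)\,dx+O(e^{-D\operatorname{Im}s}),\tag{6.3}
$$

where $\hat\phi(x,s)=\int_{t_0}^T\phi(x,t)e^{-s^2\tau}\,dt$.

To compute $\hat\phi$, fix $x<\ell^*$ and put $\varphi(\xi,t)=G_s(x,\xi)e^{-s^2\tau}$, using formula (3.2) also for $\xi>L$. Then $\varphi_t-\varphi_{\xi\xi}$ is the Dirac mass at $x$ multiplied by $e^{-s^2\tau}$. Hence

$$
\frac{d}{dt}\int_0^{\ell(t)}\phi\varphi\,d\xi=\phi(x,t)e^{-s^2\tau}+\big(q\varphi_\xi+(\ell'q-\phi_\xi)\varphi\big)\Big|_{\xi=\ell(t)}.
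$$

Put $k(t)=\ell'(t)q(t)-\phi_x(\ell(t),t)$, which belongs to $L^1(t_0,T)$. Integration gives, uniformly in $x$,

$$
\hat\phi(x,s)=\frac{\sinh sx}{\sinh sL}\int_{t_0}^T\Big(q\cosh(sh)+k\,\frac{\sinh(sh)}{s}\Big)e^{-s^2\tau}\,dt+O(e^{-c|s|^2}).\tag{6.4}
$$

Since $|h|\le\tau$, we have $e^{|sh|}|e^{-s^2\tau}|\le e^{-c|s|^2\tau}$ for large $s$. Rescaling $\tau$ by $|s|^2$ and using dominated convergence, we obtain

$$
s^2\int_{t_0}^Tq\cosh(sh)e^{-s^2\tau}\,dt\longrightarrow q(T)=\frac1\beta.
$$

The term containing $k$, multiplied by $s^2$, is bounded by $\int|k|\,|s|^2\tau e^{-c|s|^2\tau}\,dt$. This tends to zero by dominated convergence. Thus the integral in (6.4), which does not depend on $x$, is asymptotic to $1/(\beta s^2)$.

Combining (6.1)–(6.4), we find that along this ray

$$
B(s):=s^3e^{(1-\mathrm i)su}E(s)\longrightarrow\frac{m_*}{\beta(1-\mathrm i)}\ne0.
$$

**Step 2. The ray $s=1+\rho(1-\mathrm i)$, $\rho\to\infty$.** Here

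$$
\operatorname{Re}s^2=1+2\rho,\qquad|e^{-\mathrm ish}|\le e^{\rho\tau},\qquad|e^{(1-\mathrm i)su}|=e^u.
$$

Consequently,

$$
|E(s)|\le\beta\int_0^\infty\tau^3e^{-\rho\tau}\,d\tau=6\beta\rho^{-4},
$$

and $B(s)\to0$.

The sector between the two rays has opening less than $\pi/2$ and lies in $\{\operatorname{Re}s^2\ge0\}$. There $|B(s)|\le Ce^{C|s|}$. This contradicts Lemma 6.1. ∎

### 6.2. Proof of Theorem 1.2: item 2

Let $\mathcal C$ be the vector space of real sources $F\in L^2((0,L)\times(0,T))$ for which there are real $y\in X_0$ and $f\in L^2(\mathcal O\times(0,T))$ with

$$
y_t-y_{xx}=F+f\mathbf 1_{\mathcal O},\qquad y(0,t)=y(L,t)=0,\qquad y(\cdot,T)=0.
$$

Put $M_F(s)=\iint F\psi_s\,dx\,dt$.

**Lemma 6.2.** *Suppose that $M_F(s)\sim c_0s^{-n}e^{\mathrm isu-sr}$ along a ray $\arg s=\theta\in(0,\pi/4)$, where $c_0\ne0$, $n\in\mathbb N$, $u>0$, $r\ge0$ and*

$$
u\sin\theta+r\cos\theta<D\sin\theta.
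$$

*Then $F\notin\mathcal C$.*

*Proof.* Suppose that $F\in\mathcal C$. Testing against $\psi_s$ gives

$$
E(s):=-\int_0^Ty_x(L,t)e^{-s^2\tau}\,dt=M_F(s)+O(e^{-D\operatorname{Im}s}).
$$

Hence $B(s)=s^ne^{-\mathrm isu+sr}E(s)$ tends to $c_0$ along the ray. Since $E(\bar s)=\overline{E(s)}$, we have

$$
|B(\bar s)|=e^{-2u\operatorname{Im}s}|B(s)|\longrightarrow0.
$$

This contradicts Lemma 6.1 in the sector $|\arg s|\le\theta$, where $E$ is bounded. ∎

Assume now that (P) holds. We prove (V).

**Step 1. Linearization.** Fix targets $y_{i,d}$ and numbers $\lambda_i$, with $\lambda_i=0$ if $\kappa_i=0$. Apply (P) with $y_0=0$, $\ell_0=L$, temperature targets $\epsilon y_{i,d}$, and $\kappa_i(L-\ell_i)=\epsilon\lambda_i$.

The total source $F^\epsilon$ is $O(\epsilon)$. By Lemma 2.1,

$$
(z^\epsilon,h^\epsilon)=O(\epsilon),\qquad\mathcal N_+(h^\epsilon)z^\epsilon=O(\epsilon^2),\qquad\mathcal T_i'(F^\epsilon)=\mathcal T_i'(0)+O(\epsilon).
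$$

Divide (2.1) and (2.6) by $\epsilon$ and take weak limits along a subsequence. Using (2.5) with $h=0$, we obtain a solution of

$$
\begin{cases}
y_t-y_{xx}=f\mathbf 1_{\mathcal O}-\sum_i\mu_i^{-1}\mathbf 1_{\mathcal O_i}\Phi\big((y-y_{i,d})\mathbf 1_{\mathcal O_{i,d}},\lambda_i\big),\\
y(0,t)=y(L,t)=0,\qquad y(\cdot,0)=y(\cdot,T)=0,
\end{cases}\tag{6.5}
$$

with $\|y\|_{X_0}+\|f\|\le C\sum_i(\|y_{i,d}\|+|\lambda_i|)$.

**Step 2. Removing the feedback.** Take all $\lambda_i=0$, and let $H=\prod_iL^2(\mathcal O_{i,d}\times(0,T))$. For $y_d\in H$, select the solution $(y,f)$ of (6.5) that minimizes an equivalent Hilbert norm on $X_0\times L^2$. This selection is linear and bounded.

Since $X_0$ embeds compactly in $L^2$, the operator $\mathcal Ky_d=(y\mathbf 1_{\mathcal O_{i,d}})_i$ is compact on $H$. Thus the range of $\mathcal K-\mathrm{Id}$ has finite codimension. By (6.5), every $(g_i)_i$ in that range satisfies

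$$
\sum_i\mu_i^{-1}\mathbf 1_{\mathcal O_i}\Phi(g_i,0)\in\mathcal C.
$$

It follows that, for each $i$, every infinite-dimensional subspace of $L^2(\mathcal O_{i,d}\times(0,T))$ contains some $\gamma\ne0$ with

$$
\mathbf 1_{\mathcal O_i}\Phi(\gamma,0)\in\mathcal C.\tag{6.6}
$$

**Step 3. The temperature targets.** Suppose that $|x_0-\xi_0|<d(x_0)$ for some $x_0\in\mathcal O_i$ and $\xi_0\in\mathcal O_{i,d}$. This step uses only the heat equation on $(0,L)$, so by reflection we may assume that $x_0>b$. Choose a nondegenerate compact interval $I\subset\mathcal O_{i,d}$, disjoint from $\partial\mathcal O_i$, such that

$$
L-x_0+|x_0-\xi|<D\qquad\text{for all }\xi\in I.\tag{6.7}
$$

By Step 2, (6.6) holds for a nonzero, time-independent step function $\gamma$ supported in $I$. Put $F=\mathbf 1_{\mathcal O_i}\Phi(\gamma,0)$.

Extend $\gamma$ to an odd $2L$-periodic function, and let $\gamma_\xi$ be its jump at a discontinuity $\xi$. The Dirichlet solution of $-W''+s^2W=\gamma$ in $(0,L)$ is

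$$
W(x)=\frac1{s^2}\Big(\gamma(x)-\frac12\sum_\xi\gamma_\xi\operatorname{sgn}(x-\xi)e^{-s|x-\xi|}\Big).
$$

Apply (3.1) with $\gamma$ kept constant for all $t<T$. This gives

$$
M_F(s)=s^{-2}\int_{\mathcal O_i}W(x)e^{\mathrm is(L-x)}\,dx+O(e^{-c|s|^2}).
$$

Two integrations by parts yield

$$
2s^2\int_{\mathcal O_i}We^{\mathrm is(L-x)}dx=\int_{\mathcal O_i}\gamma e^{\mathrm is(L-x)}dx+\sum_{x'}\pm\big(W'(x')+\mathrm isW(x')\big)e^{\mathrm is(L-x')}.
$$

Here $x'$ runs over the endpoints of the components of $\overline{\mathcal O_i}$, with the plus sign at right endpoints. Since $\gamma$ vanishes near these points,

$$
\begin{aligned}
4s^5M_F(s)={}&-2\mathrm i\sum_{\xi\in\mathcal O_i}\gamma_\xi e^{\mathrm is(L-\xi)}\\
&+\sum_{x'}\sum_\xi\pm\gamma_\xi\big(1-\mathrm i\operatorname{sgn}(x'-\xi)\big)e^{\mathrm is(L-x')-s|x'-\xi|}+O(e^{-c|s|^2}).
\end{aligned}\tag{6.8}
$$

Each exponential has the form $e^{\mathrm isu-sr}$ with $u>0$ and $r\ge0$. After equal pairs $(u,r)$ are collected, some pair with $u+r<D$ has a nonzero coefficient. There are two cases.

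- If $I\subset\mathcal O_i$, take any term of the first sum. It has $u<D$ by (6.7). It cannot cancel, since every term of the second sum has $r>0$.
- If $I\cap\overline{\mathcal O_i}=\emptyset$, take an endpoint $x'$ between $x_0$ and $I$, and the jump $\xi\in I$ nearest to $x'$. Then $L-x'+|x'-\xi|<D$ by (6.7). All other jumps, including the reflected ones, are strictly farther from $x'$. So this pair occurs only once.

The terms with $u+r\ge D$ sum to $O(e^{-D\operatorname{Im}s})$, and only finitely many other terms remain. Choose $\theta<\pi/4$, close to $\pi/4$, so that their numbers $u\sin\theta+r\cos\theta$ are distinct and smaller than $D\sin\theta$. One term then dominates (6.8). Lemma 6.2 gives $F\notin\mathcal C$, contrary to (6.6). We conclude that

$$
d(x)\le\operatorname{dist}(x,\mathcal O_{i,d})\qquad\text{for all }x\in\mathcal O_i\text{ and all }i.\tag{6.9}
$$

**Step 4. The interface targets.** Suppose that $\kappa_i>0$. In (6.5), take $\lambda_i=\beta$ and all other data equal to zero. By (6.9) and Lemma 3.1, each source $\mathbf 1_{\mathcal O_k}\Phi(y\mathbf 1_{\mathcal O_{k,d}},0)$ belongs to $\mathcal C$. Hence $\mathbf 1_{\mathcal O_i}\vartheta\in\mathcal C$.

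If $\sup\mathcal O_i>(b+L)/2$, then (3.1), (6.1) and (6.2) show that Lemma 6.2 applies to this source, with $n=3$ and $r=u=L-\sup\mathcal O_i$. This is a contradiction. Thus $d(x)\le L-x$ on $\mathcal O_i$. Together with (6.9), this proves (V). ∎

## 7. Comments and conclusions

- **Followers who treat the interface as given.** When all $\kappa_i=0$, the statements about (P) in Theorem 1.2 also hold for the equilibria of [6], with zero potential. Replace the equation for $q$ in (1.3) by $q\equiv0$. Estimate (2.4) is unchanged, so the proof of Proposition 5.1 solves their optimality system. Its solutions are equilibria because the frozen functionals are convex. Conversely, (2.2) shows that their system also linearizes to (6.5).

- **The heat equation in a fixed interval.** Omit $h$ and take $\kappa_i=0$. The map $\Lambda$ is then affine, so no smallness is needed. The selection in Step 2 of Section 6.2 is bounded by the closed graph theorem. Hence, for large $\mu_i$, condition (V) is equivalent to Stackelberg–Nash null controllability for all $y_0\in H^1_0$ and all $L^2$ targets, with no bound on the control assumed.

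- **Why a midpoint appears.** The following interpretation is not used in the proofs. Reachable states of the heat equation are holomorphic in a square [7, 21], which here has diagonal $(b,2L-b)$. Consider a follower acting at $x$ who targets the interface. Its leading contribution to the second derivative of the final temperature at $\xi$ is a multiple of
$$
\frac{L-x}{(\xi-x)^2+(L-x)^2}.
$$
The poles $\xi=x\pm\mathrm i(L-x)$ enter the square exactly when $x>(b+L)/2$.

- **Questions left open.** Theorem 1.1(1) needs no bound on the controls, whereas Theorem 1.2(2) uses the linear bound in (P). We do not know whether that bound can be removed for the Stefan problem. We have not determined the weakest admissible weight on the targets when (V) fails. Time-dependent potentials and higher dimensions would require a substitute for Lemma 3.1.

## Appendix A. Proof of Lemma 2.1

Consider the map

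$$
(z,h)\longmapsto\big(z_t-z_{\zeta\zeta}-\mathcal N_+(h)z,\ \ \beta h'+z_\zeta(L,\cdot),\ \ z(\cdot,0),\ \ h(0)\big).
$$

It is defined for $(z,h)\in X_0\times W^{1,4}$ with $z=0$ at $\zeta=0,L$ and $j>0$. It is smooth, with values in $L^2\times L^4\times H^1_0\times\mathbb R$.

The principal part of its derivative is the triangular system

$$
\dot z_t-j^{-1}(j^{-1}\dot z_\zeta)_\zeta=G,\qquad\beta\dot h'+\dot z_\zeta(L,\cdot)=k,
$$

with prescribed initial values. Its coefficients are continuous. By the $L^2$ parabolic theory [17, Chapter IV] and the trace bound in (2.2), it is uniquely solvable on every time interval $I\subset(0,T)$, with uniform estimates.

The remaining terms are $h'\chi j^{-1}\dot z_\zeta$ and $(\mathcal N_+'(h)\dot h)z$. If $\dot h$ vanishes at the left end of $I$, their $L^2$ norms are at most

$$
C|I|^{1/4}\big(\|\dot z\|_{L^\infty(I;H^1)}+\|\dot h'\|_{L^4(I)}\big).
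$$

A contraction argument on successive short intervals shows that the derivative is invertible. The inverse function theorem gives item 2. The difference of two solutions, flattened with a common $\chi$, satisfies a system with the same principal part and the same bound. This gives item 1.

Item 3 follows from a classical bootstrap; compare [22]. Near $x=0$, the function $u(x,t)=y(x+\ell(t),t)$ satisfies

$$
u_t-u_{xx}=\ell'u_x\quad(x<0),\qquad u(0,t)=0,\qquad\beta\ell'=-u_x(0,t).
$$

We use local boundary estimates [17, Chapter IV] away from $t=0$. Interpolation gives $u_x\in L^{12}_tL^3_x$, so $\ell'u_x\in L^3$. Hence $u\in W^{2,1}_3$, and $u_x\in L^r$ for every finite $r$. Then $\ell'u_x\in L^{7/2}$, so $u\in W^{2,1}_{7/2}$. It follows that $u_x$ and $\ell'$ are Hölder continuous. Each application of the Schauder estimates now gains half a time derivative of $\ell'$. Together with interior regularity, this proves smoothness.

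If $y(\cdot,T)=0$, extend the solution past $T$ by the rest state $(0,\ell(T))$, with $F=0$. The extension is a solution, so its interface is smooth across $T$. All derivatives of $\ell$ therefore vanish at $T$. ∎

## Appendix B. Proof of Lemma 2.2

Let $\mathcal G(G,k)$ denote the solution $R$ of

$$
R_t+R_{\zeta\zeta}=G,\qquad R(0,t)=0,\qquad R(L,t)=-\int_t^Tk(t')\,dt',\qquad R(\cdot,T)=0.
$$

Subtracting $\zeta R(L,t)/L$ and using the energy estimate gives, uniformly in $t$,

$$
\|\mathcal G(G,k)\|_{X_t}\le C\big(\|G\|_{L^2((0,L)\times(t,T))}+\|k\|_{L^2(t,T)}\big).
$$

Put $\mathcal B(h)P=\mathcal G\big(\mathcal N_-(h)P,\ h'P_\zeta(L,\cdot)\big)$. The function $\Phi+R$ solves the flattened system (1.3) if

$$
R=\mathcal B(h)(\Phi+R).
$$

By (2.2) and (2.3),

$$
\|(\mathcal B(h)-\mathcal B(\tilde h))P\|_{X_t}\le C[h-\tilde h]_t\|P\|_{X_t},\qquad\|(\mathcal B(h)-\mathcal B(\tilde h))\vartheta\|_{X_t}\le C[h-\tilde h]_t.
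$$

In the second estimate, the weight $\tau^{-1}$ in $[\,\cdot\,]_t$ absorbs the factor $\tau^{-3/4}$ from (2.3). Since $\mathcal B(0)=0$, we can define, for small $\delta_0$,

$$
\mathcal R(h)=(\mathrm{Id}-\mathcal B(h))^{-1}\mathcal B(h)\Phi.
$$

Subtracting the equations for $h$ and $\tilde h$ on $(t,T)$ gives (2.4). The remaining claims of item 1 follow from (2.2), (2.3) and $q=\lambda/\beta+R(L,\cdot)$.

For item 2, density allows us to take $\dot F\in C_c^\infty((0,\ell^*)\times(t_0,T))$. By uniqueness, $(\dot z,\dot h)$ vanishes until some time after $t_0$. In the original variables, the derivative of $y$ in the sense of distributions is

$$
\dot y(x,t)=\dot z(\zeta,t)-\dot h(t)\chi(\zeta)y_x(x,t).
$$

It satisfies $\dot y_t-\dot y_{xx}=\dot F$ and equals $\dot z$ in $Q^*$. By Lemma 2.1(3), it belongs to $X_0$ after flattening.

Differentiating $y(\ell(t),t)=0$ gives $y_{xx}=y_t=\beta(\ell')^2$ on the interface. Hence, at $x=\ell(t)$,

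$$
\dot y=\beta\ell'\dot h,\qquad\dot y_x=-\beta\dot h'-\beta(\ell')^2\dot h.
$$

Integration by parts now gives

$$
\begin{aligned}
\frac{d}{dt}\Big(\int_0^{\ell(t)}\dot y\phi\,dx+\beta\dot hq\Big)={}&\int_0^{\ell^*}(\dot F\phi-g\dot y)\,dx\\
&+\Big(q\,(\dot y_x+\ell'\dot y+\beta\dot h')+\beta\dot h\,(q'-\ell'\phi_x)\Big)\Big|_{x=\ell(t)}.
\end{aligned}
$$

Both boundary terms vanish. Integrating from $t_0$ to $t$ and letting $t\to T$ proves (2.5). ∎
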